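# A Short Regret Proof for Fair Online Learning in Restless Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ornee, Ghosh, Swami, and Shroff state an $O(\sqrt{K\log K})$ bound on the Lagrangian regret of their Online Fair Maximum Gain First (Online-FMGF) policy over $K$ episodes. Their proof analyzes the rule that activates every arm with a positive gain index, whereas their algorithm activates at most $M$ such arms. For the first rule, we give a short, self-contained proof of the bound. It rests on one telescoping identity and needs no subgradient analysis. For the second rule, the theorem is false as printed: a two-arm instance has regret at least $K/4-O(\sqrt K)$. Our proof covers that rule too, with one explicit extra term that cannot be removed.**

## I. Introduction

A scheduler that shares $M$ channels among $N$ evolving users faces a Restless Multi-armed Bandit (RMAB) problem [2]. Ornee et al. [1] study this problem when the dynamics are unknown and each user is owed a minimum share of service. Their Online-FMGF policy computes optimistic gain indices and adjusts two kinds of Lagrange multipliers on two time-scales. Their main result [1, Theorem 1] is a sublinear regret bound.

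The Lagrangian notion of regret used there comes from Wang et al. [3]. Related dual methods appear in [5], [6]. The proof in [1] splits the regret into a policy term and two multiplier terms. It then uses an induction for optimism, an imported value-difference lemma, an imported counting lemma, and two subgradient lemmas.

The shortest related argument we know is that of Shisher et al. [4], for a model without fairness. It evaluates the benchmark at the current multiplier, a step also present in [1, (70)], and we borrow this step. It then treats optimism and value difference separately, importing the latter from [3]. Its rate assumes that every state-action pair can be visited in every episode.

Our other tools are also known. The telescoping identity is a form of the extended value-difference lemma [7, Lemma 4.2], [8, Lemma 1]. The martingale and counting steps follow the pattern of [9], [10], and the union bound over subsets is from [11]. Our contributions are as follows.

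- We prove the regret bound by applying one identity to both the benchmark and the learner (Theorem 1 and Corollary 1). There is no three-term split, optimism induction, subgradient lemma, or visitation assumption. The only result we import is the Azuma–Hoeffding inequality.
- We keep the confidence radius of [1], although it has no $\log H$ term to pay for a union bound over sample sizes. The identity allows the true model to lie slightly outside the confidence ball, so a weaker estimate suffices (Lemma 1).
- We show that [1, Theorem 1] fails when the cap of $M$ arms is enforced (Theorem 2). We therefore cannot prove its literal wording. We prove the stated bound for the policy analyzed in [1], and a corrected bound for the capped algorithm.

## II. System Model

There are $N$ arms, a budget $1\le M\le N$, a finite state space $\mathcal S$, and actions $\mathcal A=\{0,1\}$. Write $S=|\mathcal S|$ and $x^+=\max\{x,0\}$. Arm $n$ has an unknown kernel $P_n(\cdot|s,a)$ and an unknown reward $r_n(s,a)\in[-D,D]$. Its state and action in slot $t$ are $s_n(t)$ and $a_n(t)$. There are $K$ episodes of $H$ slots, all with the same initial state.

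Each visit of arm $n$ to $(s,a)$ reveals a fresh sample of the reward and the next state. Rewards may be exact. They may also be noisy, with mean $r_n(s,a)$ and values in a subinterval of $[-D,D]$ of length at most 2.

## III. Problem Formulation and Lagrangian Relaxation

The scheduler seeks the largest time-averaged expected reward subject to

$$\sum_n a_n(t)\le M\ \text{ for all } t,\qquad \frac1H\sum_t\mathbb E[a_n(t)]\ge\beta_n\ \text{ for all } n. \tag{1}$$

Relaxing the budget to a time average gives the Lagrangian

$$L(\pi,\mu,\boldsymbol\lambda)=\frac1H\sum_{t=1}^H\mathbb E_\pi\Big[\sum_n\big(r_n(s_n(t),a_n(t))+\lambda_n(a_n(t)-\beta_n)\big)+\mu\Big(M-\sum_n a_n(t)\Big)\Big]. \tag{2}$$

Expectations are under the true model. In [1, (7)], the constant $\mu M$ is printed inside the sum over $n$. We count it once, in agreement with [1, (6) and (23)]. The benchmark is

$$L^*=\inf_{\mu,\boldsymbol\lambda\ge0}\ \max_\pi L(\pi,\mu,\boldsymbol\lambda). \tag{3}$$

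## IV. Online Policy and Its Regret

### A. Online Learning Setting

At the start of episode $k$, the learner holds multipliers $\mu^k,\boldsymbol\lambda^k$ and chooses the policy $\pi^k$ that it will execute.

**Definition 1. Regret** [1]. The cumulative regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[L^*-L(\pi^k,\mu^k,\boldsymbol\lambda^k)\big]. \tag{4}$$

The multiplier $\mu$ also moves within an episode, and [1, (55)] charges each slot $t$ the value $\mu^k_t$ then in force. We call that version the *running-price* regret and (4) the *fixed-price* regret. We treat both.

### B. UCB-based Online-FMGF Policy

Let $B_n^k(s,a)$ count the visits of arm $n$ to $(s,a)$ before episode $k$, and let $\hat r_n^k,\hat P_n^k$ be the empirical estimates. At an unvisited pair, $\hat r_n^k=0$ and $\hat P_n^k$ is any distribution. For $\epsilon\in(0,1)$, the confidence radius is

$$\rho_n^k(s,a)=\sqrt{\frac{2S\log(2S|\mathcal A|Nk^2/\epsilon)}{\max\{1,B_n^k(s,a)\}}}. \tag{5}$$

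Put $r_n^k=\min\{\hat r_n^k+\rho_n^k,D\}$. Let $\mathcal B_n^k(s,a)$ be the set of distributions within $L_1$ distance $\rho_n^k(s,a)$ of $\hat P_n^k(\cdot|s,a)$. Write $pV=\sum_{s'}p(s')V(s')$. At the start of the episode, the learner sets $V^k_{n,H+1}=0$ and computes

$$Q^k_{n,t}(s,a)=(\lambda_n^k-\mu^k)a+r_n^k(s,a)+\max_{p\in\mathcal B_n^k(s,a)}pV^k_{n,t+1}, \tag{6}$$

$$V^k_{n,t}(s)=\max_aQ^k_{n,t}(s,a),\qquad \alpha^k_{n,t}(s)=Q^k_{n,t}(s,1)-Q^k_{n,t}(s,0). \tag{7}$$

The gain indices $\alpha^k_{n,t}$ define two activation rules.

- The *threshold rule* [1, (24)] activates every arm with a positive index. It may exceed the budget in a slot.
- The *capped rule* [1, Algorithm 1, line 9] activates at most $M$ of those arms, highest indices first.

The multipliers start at zero. Every $C$ slots and after every episode, respectively, they are updated by

$$\mu\leftarrow[\mu+\gamma_\mu(\bar u-M)]^+,\qquad \lambda_n\leftarrow[\lambda_n-\gamma_\lambda(\bar a_n-\beta_n)]^+. \tag{8}$$

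Here $\bar u$ is the number of positive indices averaged over those $C$ slots, and $\bar a_n$ is the fraction of the episode in which arm $n$ is active. Either realized or expected values may be used.

As in [1], we assume $\mu\le A$ and $\lambda_n\le G$ throughout. We let $V_{\max}$ be a constant bounding all $|V^k_{n,t}(s)|$, for example $H(D+G)$.

**Remark 1.** Steps (69) and (71) of [1] take $\pi^k$ to be the arm-by-arm maximizer of the optimistic Lagrangian. Steps (44)–(45) let that same policy generate the visit counts. The proof in [1] therefore concerns the threshold rule.

To treat both rules at once, define the *unserved gain* $\Gamma$ by

$$\Delta_k=\frac1H\sum_{n,t}\big[\alpha^k_{n,t}(s_n(t))^+-a_n(t)\,\alpha^k_{n,t}(s_n(t))\big],\qquad \Gamma=\sum_{k=1}^K\mathbb E_{\pi^k}[\Delta_k]. \tag{9}$$

On every trajectory $\Delta_k\ge0$. Under the threshold rule $\Delta_k=0$. Under the capped rule, $H\Delta_k$ is the sum of the positive indices that the cap turns away.

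### C. Regret Bound

Set

$$\ell=\log(2S|\mathcal A|NK^2/\epsilon),\quad W=1+D+V_{\max},\quad \kappa=2\sqrt S+De^{D^2/8},\quad \eta_k=\kappa/\sqrt k.$$

We first bound how far the true model can lie outside the confidence ball.

**Lemma 1.** *With probability at least $1-\epsilon/2$, for all $k,n,s,a$,*

$$\max\big\{|\hat r_n^k(s,a)-r_n(s,a)|,\ \|\hat P_n^k(\cdot|s,a)-P_n(\cdot|s,a)\|_1\big\}\le\rho_n^k(s,a)+\eta_k. \tag{10}$$

*Proof.* See Appendix A. □

**Theorem 1.** *Under either activation rule, with probability at least $1-\epsilon$, the fixed-price regret satisfies*

$$\mathrm{Reg}(K)\le\Gamma+NW\big(10S\sqrt{|\mathcal A|K\ell}+4\kappa\sqrt K\big). \tag{11}$$

*The running-price regret exceeds the fixed-price regret by at most $N(A+2\gamma_\mu MKH/C)$.*

*Proof.* See Appendix B. □

**Corollary 1.** *Let $\gamma_\lambda=c_1/\sqrt K$ and $\gamma_\mu=c_2/\sqrt K$ for any $c_1,c_2>0$. Under the threshold rule, with probability at least $1-\epsilon$, both versions of the regret satisfy*

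$$\mathrm{Reg}(K)\le O\big(V_{\max}|\mathcal S|\sqrt{|\mathcal A|}\,N\sqrt{K\ell}\big). \tag{12}$$

*Proof.* Here $\Gamma=0$. In episode 1, every optimistic reward is at least $\min\{1,D\}$. Taking $a=0$ in (6) therefore gives $V_{\max}\ge H\min\{1,D\}$. Hence $W$ and $H$ are $O(V_{\max})$, and Theorem 1 gives (12). □

This is the bound of [1, Theorem 1], without need of its additional term $N\sqrt K(1+C/H)$. That paper writes $\log(K/\epsilon)$ in place of $\ell$, having suppressed $\log(S|\mathcal A|N)$ in [1, (46)]. Indeed, $\ell\le3\log(K/\epsilon)$ once $K\ge2S|\mathcal A|N$.

For the fixed price, the constant in (12) depends only on $D$. For the running price, it also depends on $A$ and $c_2M$. The size of the multipliers, $c_2$, and $M$ are likewise absorbed in [1, (59)–(61)].

## V. Linear Regret Under the Capped Rule

The benchmark (3) can save budget in one slot and spend it in another, while the capped rule cannot. Finite-horizon index policies with optimality guarantees avoid this mismatch by using one multiplier per slot [13], [14]. With a single multiplier, the loss can recur in every episode.

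**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $c_1,c_2>0$, and run the capped rule with the step sizes of Corollary 1. There are two instances, feasible for (1) and independent of $K$, on which the multipliers and value functions are bounded uniformly in $K$ and the following hold on every run.*

*(a) On the first, $\mathrm{Reg}(K)\ge K/4-O(\sqrt K)$ and $\Gamma\le K/4+O(\sqrt K)$.*

*(b) On the second, suppose that (4) scores the threshold policy while the capped rule collects the data. Then $\mathrm{Reg}(K)\ge K/8-O(\sqrt K)$.*

*Proof.* See Appendix C. □

Part (a) refutes the literal statement of [1, Theorem 1]. It also shows that the coefficient of $\Gamma$ in (11) cannot be lowered. Part (b) shows that reinterpreting $\pi^k$ in the regret alone does not repair the statement.

## VI. Conclusion

The regret bound of [1] follows from one identity, one concentration inequality, and a count of visits. It holds for the threshold rule, and it holds for the capped rule once the unserved gain is added. The proof never uses the update of $\boldsymbol\lambda$, so a bound on this regret does not by itself certify fairness.

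## References

[1] T. Z. Ornee, A. Ghosh, A. Swami, and N. B. Shroff, "Fair online learning for restless bandits," manuscript.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[3] K. Wang, L. Xu, A. Taneja, and M. Tambe, "Optimistic Whittle index policy: Online learning for restless bandits," in *AAAI*, 2023.

[4] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "Online learning of Whittle indices for restless bandits with non-stationary transition kernels," arXiv:2506.18186.

[5] T. Z. Ornee, C. Kam, and N. B. Shroff, "Online scheduling for throughput maximization of time-varying Markovian channels with unknown statistics," arXiv:2608.19398.

[6] Y. Efroni, S. Mannor, and M. Pirotta, "Exploration-exploitation in constrained MDPs," arXiv:2003.02189.

[7] Q. Cai, Z. Yang, C. Jin, and Z. Wang, "Provably efficient exploration in policy optimization," arXiv:1912.05830.

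[8] Y. Efroni, L. Shani, A. Rosenberg, and S. Mannor, "Optimistic policy optimization with bandit feedback," arXiv:2002.08243.

[9] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, vol. 11, pp. 1563–1600, 2010.

[10] G. Neu and C. Pike-Burke, "A unifying view of optimism in episodic reinforcement learning," arXiv:2007.01891.

[11] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Inequalities for the $L_1$ deviation of the empirical distribution," Hewlett-Packard Labs, Tech. Rep., 2003.

[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[13] W. Hu and P. Frazier, "An asymptotically optimal index policy for finite-horizon restless bandits," arXiv:1707.00205.

[14] N. Gast, B. Gaujal, and C. Yan, "LP-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality," arXiv:2106.10067.

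## Appendix A: Proof of Lemma 1

We use the Azuma–Hoeffding inequality [12, Lemma A.7]. If $Z_1,\dots,Z_m$ are adapted to a filtration $(\mathcal F_i)$ and each lies in a fixed interval of length $2b$, then for either sign and any $x>0$,

$$\Pr\Big(\pm\sum_{i=1}^m\big(Z_i-\mathbb E[Z_i|\mathcal F_{i-1}]\big)\ge x\Big)\le e^{-x^2/(2mb^2)}. \tag{13}$$

For each $(n,s,a)$, draw an i.i.d. sequence of samples in advance and reveal one per visit. Put

$$x_m^2=\frac{2S}{m}\log\frac{2S|\mathcal A|N(2m)^2}{\epsilon}.$$

Recall that $\|\hat P-P\|_1=2\max_{E\subseteq\mathcal S}(\hat P(E)-P(E))$. Apply (13) with $b=1$ to $2\cdot\mathbf 1_E$ for the $2^S-2$ nontrivial sets $E$, and to both tails of the reward. The first $m$ samples then give a reward or transition error above $x_m$ with probability at most

$$2^Se^{-mx_m^2/2}=\Big(\frac{\epsilon}{4S|\mathcal A|Nm^2}\Big)^S\le\frac{\epsilon}{4S|\mathcal A|Nm^2}.$$

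The sum over $n,s,a$ and $m\ge1$ is below $\epsilon/2$. Suppose none of these events occurs, and write $\rho=\rho_n^k(s,a)$.

If $B_n^k(s,a)=m\ge1$, then $\log(2y)\le y$ gives

$$x_m^2=\rho^2+\frac{4S}{m}\log\frac{2m}{k}\le\rho^2+\frac{4S}{k}\le(\rho+\eta_k)^2.$$

If $B_n^k(s,a)=0$, the transition error is zero when $S=1$ and at most $2\le\rho$ otherwise. The reward error is at most $D$. For $k\ge e^{D^2/4}$ we have $\rho\ge2\sqrt{\log k}\ge D$, and for smaller $k$ we have $\eta_k\ge D$. □

## Appendix B: Proof of Theorem 1

*1) The identity.* Fix $k$ and the history before episode $k$. Define the residual and its trajectory average by

$$e^k_{n,t}(s,a)=r_n^k(s,a)-r_n(s,a)+\max_{p\in\mathcal B_n^k(s,a)}\big(p-P_n(\cdot|s,a)\big)V^k_{n,t+1},$$

$$Y_k=\frac1H\sum_{n,t}e^k_{n,t}(s_n(t),a_n(t)).$$

Since $V(s)-Q(s,a)=\alpha(s)^+-a\,\alpha(s)$, equation (6) reads

$$r_n(s,a)+(\lambda_n^k-\mu^k)a=V^k_{n,t}(s)-P_n(\cdot|s,a)V^k_{n,t+1}-\big[\alpha^k_{n,t}(s)^+-a\,\alpha^k_{n,t}(s)\big]-e^k_{n,t}(s,a).$$

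Sum this along a trajectory of an arbitrary policy $\pi$. The value terms telescope in expectation, so

$$L(\pi,\mu^k,\boldsymbol\lambda^k)=U_k-\mathbb E_\pi[\Delta_k]-\mathbb E_\pi[Y_k], \tag{14}$$

where $U_k=\frac1H\sum_nV^k_{n,1}(s_n(1))+\mu^kM-\sum_n\lambda_n^k\beta_n$ does not depend on $\pi$.

*2) One episode.* Assume (10), and write $\rho=\rho_n^k(s,a)$. Then $-\eta_k\le r_n^k-r_n\le2\rho+\eta_k$. Every point of $\mathcal B_n^k(s,a)$ is within $2\rho+\eta_k$ of $P_n(\cdot|s,a)$. Some point of the ball, on the segment from $\hat P_n^k$ to $P_n$, is within $\eta_k$ of it. Hence

$$-W\eta_k\le e^k_{n,t}(s,a)\le W\big(2\rho_n^k(s,a)+\eta_k\big). \tag{15}$$

By (3), (14), and $\Delta_k\ge0$,

$$L^*\le\max_\pi L(\pi,\mu^k,\boldsymbol\lambda^k)\le U_k+NW\eta_k.$$

Subtracting (14) at $\pi=\pi^k$ gives

$$L^*-L(\pi^k,\mu^k,\boldsymbol\lambda^k)\le\mathbb E_{\pi^k}[\Delta_k]+\mathbb E_{\pi^k}[Y_k]+NW\eta_k. \tag{16}$$

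*3) Summation.* Now evaluate $Y_k$ on the observed trajectory of episode $k$. Its conditional mean given the earlier episodes is $\mathbb E_{\pi^k}[Y_k]$. Also, $|Y_k|\le2NW$ whether or not (10) holds. By (13), with probability at least $1-\epsilon/2$,

$$\sum_k\mathbb E_{\pi^k}[Y_k]\le\sum_kY_k+2NW\sqrt{2K\log(2/\epsilon)}. \tag{17}$$

Fix an arm $n$. If its $i$-th visit to $(s,a)$ falls in episode $k$, then

$$i\le B_n^k(s,a)+H\le2H\max\{1,B_n^k(s,a)\}.$$

The radius at that visit is therefore at most $2\sqrt{SH\ell/i}$. Let $T(s,a)$ be the arm's total number of visits to $(s,a)$, so that $\sum_{s,a}T(s,a)=KH$. By $\sum_{i\le T}i^{-1/2}\le2\sqrt T$ and Cauchy–Schwarz, the radii at all its visits sum to at most

$$4\sqrt{SH\ell}\,\sum_{s,a}\sqrt{T(s,a)}\le4HS\sqrt{|\mathcal A|K\ell}.$$

With (15), this yields

$$\sum_kY_k\le8NWS\sqrt{|\mathcal A|K\ell}+NW\sum_k\eta_k. \tag{18}$$

Both (10) and (17) hold with probability at least $1-\epsilon$. Sum (16) over $k$ and insert (17) and (18). Since $\sum_k\eta_k\le2\kappa\sqrt K$ and $2\log(2/\epsilon)\le|\mathcal A|\ell$, we obtain (11).

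*4) Running price.* We have $|M-\sum_na_n(t)|\le N$. Replacing $\mu^k$ by $\mu^k_t$ thus changes the regret by at most $N\sum_k\max_t|\mu^k_t-\mu^k|$, which is at most $N$ times the total variation of $\mu$. There are at most $KH/C$ updates, and each lowers $\mu$ by at most $\gamma_\mu M$. The total rise exceeds the total fall by at most $A$. So the variation is at most $A+2\gamma_\mu MKH/C$. □

## Appendix C: Proof of Theorem 2

Take $N=2$, $M=D=1$, $H=C=4$, $\beta_1=\beta_2=1/8$, and $\mathcal S=\{g,b\}$. Since $C=H$, the two versions of the regret coincide. Both arms start in $g$, and every transition leads to $b$. Rewards are exact, and $r_n(b,a)=1$ for all $n,a$. The rewards in $g$ are:

| Instance | $r_1(g,0)$ | $r_1(g,1)$ | $r_2(g,0)$ | $r_2(g,1)$ |
|---|---|---|---|---|
| (a) | $0$ | $1$ | $0$ | $1$ |
| (b) | $-1$ | $1$ | $1/2$ | $0$ |

Activating arm 1 in $g$ and arm 2 in $b$ satisfies (1), so both instances are feasible.

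*1) The indices.* Unvisited pairs have radius at least 2. So every ball contains the point mass at $b$, and $r_n\le r_n^k\le1$. If $V^k_{n,t+1}(b)\ge V^k_{n,t+1}(g)$, then every maximum in (6) equals $V^k_{n,t+1}(b)$, and hence $V^k_{n,t}(b)\ge V^k_{n,t}(g)$. Backward induction gives

$$\alpha^k_{n,t}(b)=\lambda_n^k-\mu^k,\qquad \alpha^k_{n,t}(g)=\lambda_n^k-\mu^k+r_n^k(g,1)-r_n^k(g,0). \tag{19}$$

*2) The multipliers.* Let

$$\Phi=\frac{\lambda_1+\lambda_2}{\gamma_\lambda}+\frac{\mu}{2\gamma_\mu},\qquad \gamma=\max\{\gamma_\lambda,\gamma_\mu\}.$$

In one episode, the first term of $\Phi$ rises by at most $1/4$ and the second by at most $1/2$. Suppose the largest of $\lambda_1,\lambda_2,\mu$ is at least $\gamma$, so that its update is not truncated at zero.

- If $\mu\ge\max_n\lambda_n$, no index is positive in slots 2–4. Then $\bar u\le1/2$, and the second term falls by at least $1/4$.
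- Otherwise, each of slots 2–4 goes to an arm with the largest $\lambda_n$. The first term then falls by at least $3/4-1/4=1/2$.

In both cases $\Phi$ does not increase. Therefore $\Phi\le2\gamma/\gamma_\lambda+\gamma/(2\gamma_\mu)+3/4$ throughout, a bound independent of $K$. All multipliers are thus $O(K^{-1/2})$, and the value functions are bounded. For every $\pi$, the value $L(\pi,\mu^k,\boldsymbol\lambda^k)$ is within $O(K^{-1/2})$ of the average reward of $\pi$.

*3) Instance (a).* Activating both arms in slot 1 only satisfies the time-averaged constraints and earns average reward 2. Hence $L^*\ge2$. The capped rule leaves an arm passive in slot 1 and earns at most $7/4$. This gives $\mathrm{Reg}(K)\ge K/4-O(\sqrt K)$.

At most one positive index is turned away per slot. By (19), it is at most $1+O(K^{-1/2})$ in slot 1 and $O(K^{-1/2})$ afterwards. So $\Gamma\le K/4+O(\sqrt K)$.

*4) Instance (b).* The feasible policy given after the table earns $15/8$, the largest possible average reward. Hence $L^*=15/8$. By (19),

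$$\alpha^k_{2,1}(g)\le\tfrac12+O(K^{-1/2}),\qquad \alpha^k_{1,1}(g)\ge2-\rho_1^k(g,0)-O(K^{-1/2}).$$

For large $K$, the capped rule can therefore activate arm 2 in $g$ only when $\rho_1^k(g,0)\ge\sqrt2$. The cap forces $B_2^k(g,1)\le B_1^k(g,0)$, so $\rho_2^k(g,1)\ge\sqrt2$ at such times too. One more sample divides a radius by at most $\sqrt2$, and radii do not decrease between samples. Thus $\rho_2^k(g,1)\ge1$ for every $k$.

It follows that $r_2^k(g,1)=1$ and $B_2^k(g,1)\le4\ell$ throughout. For $k\ge68\ell+1$, we get $B_2^k(g,0)\ge64\ell$ and hence $r_2^k(g,0)\le3/4$. By (19), the threshold policy then activates arm 2 in $g$ and earns at most $14/8$. Each such episode contributes at least $1/8-O(K^{-1/2})$ to the regret. Each of the $O(\log K)$ earlier episodes contributes at least $-O(K^{-1/2})$. Summing gives $\mathrm{Reg}(K)\ge K/8-O(\sqrt K)$. □
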